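# Short Bootstrap Phases for Highly Dynamic Distributed Data Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data structures for Peer-to-Peer (P2P) networks under heavy churn assume a *bootstrap phase*: $\Theta(\log n)$ initial rounds in which no node joins or leaves. We ask how long this phase must be. The network starts as a connected graph of maximum degree $\Delta\le\mathrm{polylog}(n)$, and an oblivious adversary later replaces up to $C\le n/16$ nodes per round. Bandwidth is polylogarithmic, addresses cannot be guessed, and newcomers join through nodes that are at least two rounds old.

The answer is governed by small-set expansion. If all sets of at most $\min\{n/2,\,60C\log n\}$ nodes have vertex expansion at least $\varphi$, then $2\log_2(\Delta/\varphi)+\log_2\log_2 n+10$ quiet rounds suffice. With high probability, the resulting dictionary answers membership queries in $O(\log n)$ rounds and lasts for $\mathrm{poly}(n)$ rounds. We also prove a lower bound for every initial graph, which matches up to a factor $O(\log\log n)$ in time and $O(\log n)$ in the churn rate. For $C\ge n^{\Omega(1)}$, the optimal length is $\log_2\log_2 n\pm O(1)$ on constant-degree expanders and $\Theta(\log n/\log\log n)$ on the complete binary tree. For $C\ge\log n$, it is $\Theta(\log C)$ on the worst initial graph.

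## 1 Introduction

The population of a P2P network never stops changing. Peers arrive and disappear without notice, and the links and data they held disappear with them. A line of work has shown that this *churn* can be tolerated at nearly linear rates, even when an adversary schedules it. One can maintain an expander [2] or an addressable overlay [3, 4]. Recently, Augustine, Cruciani and Gillani [1] showed how to maintain a searchable skip list under churn $O(n/\log n)$ per round, at a cost proportional to the churn up to polylogarithmic factors.

All these results let the network prepare for $\Theta(\log n)$ rounds before the adversary acts. Some preparation is necessary, as [1] observes. Yet at churn $n/\log n$, these rounds are as many as the adversary needs to replace the entire network. The assumption thus grants a full generation of calm to a system that is otherwise never calm.

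The logarithm is the time spent building a global overlay. It does not follow that the network must stay quiet until the overlay is complete. In this paper we determine how much has to be done before the churn starts, and we do the rest under churn.

### 1.1 Model: Dynamic Networks with Churn

We use the synchronous model of [1], with the initial topology and the bootstrap length as parameters. Logarithms are binary, and $n$ is sufficiently large.

The initial topology is a connected graph $G$ on a set $V_0$ of $n$ nodes, with degrees at most $\Delta\le\mathrm{polylog}(n)$. Each node knows the addresses of its neighbors. An *oblivious* adversary knows $G$ and the protocol, but not the protocol's random choices. It fixes the set $V_t$ of $n$ nodes present in each round $t$. We have $V_t=V_0$ for all $t\le b$, where $b$ is the *bootstrap length*. Before each later round, at most $C$ nodes leave for good and equally many join. Throughout, $1\le C\le n/16$.

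The nodes joining in round $t$ have distinct *introducers* in $V_{t-2}\cap V_t$. A newcomer and its introducer know each other's addresses at the start of that round. The two-round age requirement is not stated in [1]. It comes from [4], where it is shown to be necessary under heavy churn.

In each round, a node may send and receive $\mathrm{polylog}(n)$ messages of $\mathrm{polylog}(n)$ bits. A message arrives at the end of the round if its recipient is present. Addresses have $O(\log n)$ bits. They can be stored, compared and forwarded, but not guessed. We write $B$ for the maximum number of addresses that a node sends in a round, counting both destinations and payload. Two nodes form an edge by an invitation and an acceptance, and each notices when the other has left.

### 1.2 Problem Statement

Every node holds its own distinct $O(\log n)$-bit *key*, which cannot be used as an address. In each round $r>b$, each node may issue one *membership query* for a key, chosen in advance by the adversary. If the node is still present, it must answer by round $r+Q$. As in [1], the answer must be yes if the key is present throughout $[r,r+Q]$, and no if it is absent throughout.

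Following [1], a protocol is *dynamically resource competitive* from round $t_0$ if the following holds for all $t_0\le t_s\le t_e$. The number of messages and new edges in $[t_s,t_e]$ is at most $\mathrm{polylog}(n)$ times the number of events in $[t_s-O(\log n),t_e]$. We count joins, departures and queries as events.

A protocol *survives* if, for some finite $Q$ and against every adversary, it answers all queries issued up to round $b+n^2$ correctly with probability greater than $3/4$. Let $b^*(G,C)$ be the least $b$ for which a surviving protocol exists. Here the protocol may be tailored to $G$, with every node knowing its position in $G$. The bound $B$ is any fixed polylogarithm large enough for the protocols below.

### 1.3 Our Contributions

#### 1.3.1 Main Result

For $S\subseteq V_0$, let $\partial S$ be the set of nodes of $S$ that have a neighbor outside $S$. For $1\le s\le n/2$, define
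$$\varphi(s)=\min_{0<|S|\le s}\frac{|\partial S|}{|S|}.$$
Since $G$ is connected, $\varphi(s)\ge1/s$. Let $\mathrm{rad}(C)$ be the least radius at which every ball of $G$ has more than $C$ nodes.

**Theorem 1 (Main Theorem).** *Fix $c\ge1$ and let $s=\min\{n/2,\,60C\log n\}$. In the model of Section 1.1 there is a protocol, which is given $n,\Delta,C,b$ but not $G$, with the following property. If*
$$b\ \ge\ 2\log\frac{\Delta}{\varphi(s)}+\log\log n+10,\tag{1}$$
*then, with probability at least $1-n^{-c}$, during the $n^c$ rounds after the bootstrap phase it*

- *answers all membership queries with $Q=O(\log n)$;*
- *respects the polylogarithmic bandwidth bounds;*
- *is dynamically resource competitive from round $b+O(\log n)$.*

**Theorem 2 (Lower bound).** *In the same model, for every $G$, $C$ and $1\le s\le n/2$,*
$$b^*(G,C)\ \ge\ \max\left\{\log\mathrm{rad}(C),\ \ \frac{\log\big(1/(2\varphi(s))\big)}{\log(B+1)}-\frac sC\right\}.$$

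Together, the theorems show that one protocol is close to optimal on every initial graph.

**Corollary 3.** *Let $C'=\min\{\lfloor n/16\rfloor,\lceil 60C\log n\rceil\}$. For every $G$, the right side of (1) is $O\big((b^*(G,C')+1)\log\log n\big)$. If $C=\Theta(n)$, this also holds with $C'=C$.*

For several families we obtain tight bounds.

**Corollary 4.** *For $C\le n/16$ and degrees at most $\mathrm{polylog}(n)$, the optimal bootstrap length is as follows.*

| Initial graph | Churn rate | $b^*(G,C)$ |
|---|---|---|
| (a) expander: $\Delta=O(1)$, $\varphi(n/2)=\Omega(1)$ | $C\ge n^{\Omega(1)}$ | $\log\log n\pm O(1)$ |
| (b) vertex-transitive, diameter $D$ | $C\ge n/\mathrm{polylog}(n)$ | $\Theta(\log D)$ |
| (c) complete binary tree | $C\ge n^{\Omega(1)}$ | $\Theta(\log n/\log\log n)$ |
| (d) worst connected graph | $C\ge\log n$ | $\Theta(\log C)$ |

At the churn rate of [1], a logarithmic bootstrap is therefore necessary on a path, but exponentially longer than necessary on an expander or a hypercube. Small diameter alone is not enough, as the tree shows. Our data structure is a hash table: it solves the membership problem posed in [1], but does not keep the keys sorted.

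#### 1.3.2 High-level Overview and Technical Contributions

In the $O(\log n)$ rounds needed to build an overlay, the adversary removes only $O(C\log n)$ nodes. A node can therefore protect its state by copying it to a few random nodes from a somewhat larger population. That population need not be the whole network.

**Squaring.** The nodes repeatedly replace their graph by a random sparse approximation of its square. We prove that each such round nearly doubles the rate at which random walks escape from small sets. This holds even when the graph has very sparse large cuts.

**Sampling.** Once the escape rate is constant, walks of length $O(\log n)$ are spread over $\Omega(s)$ nodes. They can be sampled in $\log\log n+O(1)$ rounds.

**Hubs.** Each initial node hands its state to a random committee, which runs a virtual copy of it, called a *hub*. The bootstrap phase ends here, although no global structure exists yet.

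**Completion under churn.** The hubs continue squaring until walks mix over the whole network. They then recruit members from everywhere and build the dictionary.

The lower bound reflects two limits on a single round. The distance spanned by a known address can at most double. The number of nodes of a set that have contact with the outside can grow by at most a factor $B+1$.

## 2 Solution Architecture

We call the real nodes *peers* when they must be distinguished from hubs. "With high probability" (w.h.p.) means with failure probability $n^{-c'}$, for a constant $c'$ large enough for all our union bounds. The standard Facts A1–A5 are stated in Appendix A.

We use the following parameters, with sufficiently large hidden constants.

- $J=\lceil3\log n\rceil$ and $\varepsilon=1/(4J)$, so that $(1-2\varepsilon)^J\ge1/2$.
- $d=\Theta\big((\Delta+J)J^2\log n\big)$, a multiple of $8\Delta J$, and $m=(1-\varepsilon)d/2$.
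- $\ell$ is the power of two in $[8\log n,16\log n)$.
- $k=\Theta(\log n)$ and $q=\Theta(k^2\log n)$.
- $i_0=\min\{J,\ b-\log\ell-3\}$.

Since $\varphi(s)\ge\varphi(n/2)\ge2/n$, condition (1) and the choice of $J$ give
$$2^{i_0}\ge 8\Delta^2/\varphi(s)^2,\qquad 2^J\ge8\Delta^2/\varphi(n/2)^2.\tag{2}$$

> **Algorithm 1: Overview.**
>
> *Bootstrap phase* (spare rounds are spent idle at the start)
> 1. Square the graph $i_0$ times ($i_0$ rounds).
> 2. Sample $k+q$ walks of length $\ell$ from each node ($\log\ell+1$ rounds).
> 3. Create the hubs (2 rounds).
>
> *Maintenance phase* (joins and departures are handled throughout)
>
> 4. If $s<n/2$, the hubs perform the remaining $J-i_0$ squarings and sample new walks.
> 5. The hubs build the dictionary and serve queries.

### 2.1 Squaring

Let $H$ be a loopless multigraph on $V_0$ with degrees at most $d$ and Laplacian $L_H$. Its *walk matrix* is the symmetric stochastic matrix $A=I-L_H/d$. The graph $H_0$ contains $d/(2\Delta)$ copies of each edge of $G$, so $A_0=I-L_G/(2\Delta)\succeq0$.

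To form $H_{i+1}$, every node $w$ draws $m$ pairs $(x,y)$, with all $2m$ entries independent and distributed as $A_i(w,\cdot)$. For each pair with $x\ne y$, it sends each of the two nodes the address of the other. These pairs are the edges of $H_{i+1}$. This takes one round.

**Lemma 5.** *W.h.p., for every $i<J$, the graph $H_{i+1}$ has degrees at most $d$ and*
$$(1-2\varepsilon)(I-A_i^2)\ \preceq\ I-A_{i+1}\ \preceq\ I-A_i^2.\tag{3}$$

*Proof.* Write $\chi_{xy}=e_x-e_y$. Let $\rho_i$ be the maximum of $\chi_{xy}^T(I-A_i)^+\chi_{xy}$ over the edges $xy$ of $H_i$. We also show by induction that $H_i$ is connected, that $A_i\succeq0$, and that
$$\rho_i\le(1-2\varepsilon)^{-i}(2\Delta+i)\le2(2\Delta+J).$$
For $i=0$ the bound follows from Fact A4.

Let $A=A_i$. The Laplacian of $H_{i+1}$ is a sum of $nm$ independent matrices $\chi_{xy}\chi_{xy}^T$. Its expectation is
$$m\sum_{x,y}A^2(x,y)\,\chi_{xy}\chi_{xy}^T=2m(I-A^2)=(1-\varepsilon)d\,(I-A^2).$$
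On the vectors orthogonal to the constants, $I-A^2$ is invertible, and
$$(I-A^2)^{-1}=\tfrac12(I-A)^{-1}+\tfrac12(I+A)^{-1}.$$
The two nodes of a sampled pair are at distance at most two in $H_i$. By Fact A4 and $I+A\succeq I$,
$$\chi_{xy}^T(I-A^2)^+\chi_{xy}\le\rho_i+1.\tag{4}$$
After normalizing by the expectation, each summand thus has norm at most $(\rho_i+1)/(2m)$. By Fact A2 and the choice of $d$, w.h.p. the sum lies between $1-\varepsilon$ and $1+\varepsilon$ times its expectation. This gives (3).

The number of draws equal to a given node is a sum of independent indicators with mean $(1-\varepsilon)d$. By Fact A1, it is at most $d$ w.h.p.

Finally, (3) implies that $H_{i+1}$ is connected and that $A_{i+1}\succeq A^2\succeq0$. Together with (4), it gives $\rho_{i+1}\le(\rho_i+1)/(1-2\varepsilon)$, which completes the induction. ∎

From now on we condition on graphs $H_0,\dots,H_J$ that satisfy Lemma 5, and we put $P_i=A_i^{\ell}$.

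**Lemma 6.** *Let $1\le s\le n/2$, and let $i\le J$ satisfy $2^i\ge8\Delta^2/\varphi(s)^2$.*

*(i) Every entry of $P_i$ is at most $3/s$.*

*(ii) If $s=n/2$, every entry of $P_i$ lies in $[1/(2n),\,2/n]$.*

*Proof.* For (i), put $a(f)=2\|f\|_1^2/s$. For (ii), put $a(f)=(\sum_xf(x))^2/n$. In both cases $a(Mf)\le a(f)$ for every symmetric stochastic matrix $M$. Say that $M$ has *rate* $\lambda\in(0,1]$ if
$$f^T(I-M^2)f\ \ge\ \lambda\big(\|f\|_2^2-a(f)\big)\quad\text{for all }f.$$
Equivalently, $\|Mf\|_2^2\le(1-\lambda)\|f\|_2^2+\lambda a(f)$.

*The initial rate.* We claim that $A_0$ has rate $\lambda_0=\varphi(s)^2/(8\Delta^2)$. We have $I-A_0^2\succeq I-A_0$, and Fact A3 applies with $\Phi=\varphi(s)/(2\Delta)$. This settles case (ii).

For case (i), put $\theta=\|f\|_1/s$ and $g=\max\{|f|-\theta,0\}$. The support of $g$ has at most $s$ nodes. Moreover, $|g(x)-g(y)|\le|f(x)-f(y)|$ and $g^2\ge f^2-2\theta|f|$. Hence
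$$f^T(I-A_0)f\ \ge\ g^T(I-A_0)g\ \ge\ \lambda_0\|g\|_2^2\ \ge\ \lambda_0\big(\|f\|_2^2-a(f)\big).$$

*One squaring.* Suppose $A_j$ has rate $\lambda_j$. Applying the second form of the definition twice shows that $A_j^2$ has rate $2\lambda_j-\lambda_j^2$. Every symmetric $M$ satisfies
$$2f^T(I-M^2)f=\min_g\big[(f+g)^T(I-M)(f+g)+(f-g)^T(I+M)(f-g)\big],$$
because the bracket equals $2\|f\|_2^2+2\|g\|_2^2-4g^TMf$. By (3), $I\pm A_{j+1}\succeq(1-2\varepsilon)(I\pm A_j^2)$ for both signs. The identity then gives $I-A_{j+1}^2\succeq(1-2\varepsilon)(I-A_j^4)$. So $A_{j+1}$ has rate
$$\lambda_{j+1}=(1-2\varepsilon)(2\lambda_j-\lambda_j^2)\ \ge\ (1-2\varepsilon)\frac{2\lambda_j}{1+\lambda_j}.$$
By induction, $1/\lambda_i\le(1-2\varepsilon)^{-i}(2^{-i}/\lambda_0+1)\le4$.

*Long walks.* Let $f_x=A_i^{\ell/2}e_x$. On probability vectors, $a$ has the constant value $\bar a=2/s$ in case (i) and $\bar a=1/n$ in case (ii). Therefore
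$$\|f_x\|_2^2-\bar a\le(3/4)^{4\log n}\le1/(2n).$$
Apply the Cauchy–Schwarz inequality to $P_i(x,y)=\langle f_x,f_y\rangle$ in case (i). In case (ii), apply it to $P_i(x,y)-\frac1n=\langle f_x-\frac1n\mathbf 1,\,f_y-\frac1n\mathbf 1\rangle$. ∎

### 2.2 Sampling

We use walk doubling as in [7], arranged so that each doubling takes one round.

**Lemma 7.** *Let $k\le q'\le\mathrm{polylog}(n)$. In $\log\ell+1$ rounds, every node $x$ can obtain $q'$ numbered walks whose two ends know each other and the walk's number. W.h.p., the traffic is polylogarithmic and, under a suitable coupling, the endpoints equal mutually independent samples from the distributions $P_i(x,\cdot)$.*

*Proof.* At level $j$, each node is the origin of $q_j=3^{\log\ell-j}q'$ walks of length $2^j$. Level $0$ is sampled locally and announced in one round.

To reach level $j+1$, call the first $q_{j+1}$ walks of each node *heads* and its other $2q_{j+1}$ walks *spares*. Node $y$ matches the heads that end at $y$ with its own spares, in a fixed order. For each match, it introduces the origin of the head to the end of the spare.

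The matching depends only on the heads, and no spare is used twice. With an unlimited supply of spares, the new walks would thus be independent. Since $A_i$ is doubly stochastic, the number of heads ending at $y$ has mean $q_{j+1}$. By Fact A1, w.h.p. the spares suffice and $O(q_j)$ walks of level $j$ end at any node. Finally, $q_0=\ell^{\log3}q'$ is polylogarithmic. ∎

### 2.3 The hub network

There is one hub for each $x\in V_0$, also denoted $x$. A hub is a deterministic machine whose initial state contains the random numbers it needs in Steps 4 and 5. Its state at the start of round $t$ includes a *roster* $R_x(t)$. This is a list of *seats*, each held by a peer. Every peer has one distinguished seat, and the hub of that seat is the peer's *anchor*.

The *active* members of a hub are the present seat holders that know its state. Each of them sends all the hub's messages, and recipients discard duplicates. A *link* to hub $y$ consists of its name and a copy of its roster. A message for $y$ is sent to every peer in that copy. Hub $y$ keeps a list of *subscribers*, which are the holders of links to it.

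**Creation.** The first $k$ walks that peer $u$ samples in Step 2 give $u$ seats at the hubs of their endpoints. The first of these hubs is its anchor. The other $q$ walks become links held by hub $u$, called *tickets*.

In the first round of Step 3, peer $y$ sends the roster of hub $y$ to its neighbors in $H_{i_0}$ and to the origins of all walks ending at $y$. It records the corresponding subscriptions. In the second round, it sends the whole state of hub $y$ to the peers on the roster. They are active from round $b+1$.

Three rules keep the hubs running.

1. **Links.** Whoever receives a link to $y$ in round $t$ subscribes in round $t+1$. Hub $y$ sends it the roster in round $t+2$, and again after every change. From round $t+3$ the link is *settled*: the copy held in any round $t'$ is $R_y(t'-1)$. The initial links and a hub's link to itself count as settled. Only settled links are passed on, and links that are no longer needed are unsubscribed.
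2. **Admission.** If a seat first appears in $R_y(t)$, its holder is sent the current state of $y$ in round $t+3$. It is active from round $t+4$.
3. **Departure.** Each active member invites the holder of each seat on the roster to form an edge, as early as it can. If the invitation is not accepted in the next round, or the edge later breaks, the member reports this to the hub. The hub removes the seat and any subscription of that peer.

Call round $t$ *safe* if every hub has a member that is active in all of the rounds $t,t+1,t+2$.

**Lemma 8.** *As long as all rounds are safe and the bandwidth suffices, the hubs behave as fault-free machines. If a seat is in $R_y(t)$ and its holder is absent in round $t$, then the seat is not in $R_y(t+3)$.*

*Proof.* By Rule 1, every copy of a roster used in round $t$ dates from round $t-3$ or later. A present peer never loses a seat. So a present peer that holds an initial seat, or a seat in $R_y(t-3)$, receives every message sent to $y$ in round $t$.

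By induction, all active members, and all peers that are being sent the state, compute the same next state. Safety ensures that some member sends the hub's messages.

For the second claim, take a member that is active in rounds $t,t+1,t+2$. It has sent its invitation by round $t$, so it reports the absence by round $t+2$. ∎

The hubs can therefore run the procedures of Sections 2.1 and 2.2, with links in place of addresses. Each original round takes three rounds, so that new links can settle.

### 2.4 Joins and completion under churn

**Joins.** Suppose $u$ joins through $v$ in round $t$. In that round, $v$ sends the address of $u$ and fresh random numbers to its anchor $x$. In round $t+1$, hub $x$ *spends* its $k$ oldest tickets. It asks their endpoints to seat $u$, makes the first of them the anchor of $u$, and passes that link to $u$.

Thus $u$ is on the rosters and knows its anchor from round $t+2$, in time to act as an introducer. It is active from round $t+6$.

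**Completion.** If $s=n/2$, put $H=H_{i_0}$ and $t^*=b+1$, and call the initial seats and tickets *final*.

If $s<n/2$, the initial tickets are *provisional*. The hubs continue squaring until they reach $H=H_J$. Each then samples $q$ *final* tickets on $H$ by Lemma 7. These are settled by round
$$t^*=b+1+3(J+\log\ell+1).$$
In round $t^*$, the remaining provisional tickets are discarded. In the same round, each hub spends $k$ final tickets on every peer anchored at it, which gives that peer $k$ more seats. Anchors do not change. Since $t^*+6-b\le10\log n$, in this case
$$C\,(t^*+6-b)\le s/6.\tag{5}$$

In both cases, a seat obtained from a final ticket is also called final.

**Refills.** Whenever $x$ spends a final ticket on a join, it sends out a token that carries a link to $x$. The token takes $\ell$ steps of the walk on $H$, at three rounds per step, using random numbers supplied by the introducer. The hub at which it stops sends $x$ a link to itself. This link becomes a new final ticket, exactly $3\ell+3$ rounds after the old one was spent.

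**Lemma 9.** *W.h.p., for polynomially many rounds after the bootstrap phase, every round is safe, every roster has at most $12k$ seats, and no hub runs out of tickets. Moreover, the procedures above use polylogarithmic state and traffic at each peer.*

*Proof.* Consider an ideal execution in which the bandwidth is unlimited and the walks of Lemma 7 are exactly independent. In it, hubs keep running even without members, and a hub without tickets is given a fresh independent one. It suffices to prove the claims for this execution, because by Lemma 8 the real execution then coincides with it.

Reveal the initial seats first, and reveal the endpoint of a ticket only when it is spent. All refills take the same time. Hence the rosters, and the choice of the next ticket to be spent, depend only on the adversary's schedule and on what has been revealed. By (2) and Lemma 6, conditionally on the past:

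- a provisional ticket ends at a given hub with probability at most $3/s$;
- a final seat is at a given hub with probability in $[1/(2n),2/n]$.

*Early rounds.* Let $s<n/2$ and $t\le t^*+4$. By (5), the fixed set $F=V_0\setminus V_{t^*+6}$ has at most $s/6$ elements. The expected number of initial seats at hub $y$ held by peers outside $F$ is
$$k\Big(1-\sum_{u\in F}P_{i_0}(u,y)\Big)\ge k/2.$$
The initial seats are independent, so there is no such seat with probability at most $e^{-k/2}$. The holder of any such seat is active through round $t^*+6$.

*All other rounds.* The fixed set $U=V_{t-6}\cap V_{t+2}$ has at least $n-8C\ge n/2$ elements. Each $u\in U$ has $k$ final seats at which it is active by round $t$. It received them initially, or on joining, or in round $t^*$; in the last case they are active from round $t^*+5\le t$. The probability that none of these seats is at $y$ is at most $(1-\frac1{2n})^{kn/2}\le e^{-k/4}$. So w.h.p. all rounds are safe.

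*Rosters.* Suppose a peer is last present in round $t_1$. Its first $k$ seats appear by round $t_1+2$, so by Lemma 8 they are gone by round $t_1+5$. It receives further seats only if $t^*\le t_1+4$, and those are gone by round $t_1+8$. Thus every seat in $R_y(t)$ belongs to a peer in the fixed set $V_{t-7}\cup\dots\cup V_t$, which has at most $2n$ elements.

Sum, over the seats of these peers, the conditional probabilities of being at $y$. The initial seats contribute at most $k$. By (5), provisional tickets contribute at most $k(s/6)(3/s)=k/2$. Final tickets contribute at most $2nk\cdot2/n=4k$. The total is less than $6k$, so $|R_y(t)|\le12k$ w.h.p. by Fact A1.

*Tickets.* An introducer is on the roster of its anchor. Hence a hub spends at most $12k^2$ tickets per round on joins, and at most $12k^2$ more in round $t^*$. The provisional tickets have to last $O(\log n)$ rounds, and final tickets spent on joins are replaced within $O(\log n)$ rounds. So $q$ tickets of each kind suffice.

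*Traffic.* Given what has been revealed by round $t$, the unspent tickets and travelling tokens are independent walks. Each hub owns at most $q$ provisional ones and $q$ final ones. The walk matrices are doubly stochastic, so summing over the possible lengths shows that the expected number of these walks at $y$ is $O(q\ell)$. By Fact A1, the same bound holds w.h.p.

The other subscribers of $y$ are its anchored peers, the holders of its tokens, and those counted in Lemmas 5 and 7. So each hub has polylogarithmic state and traffic. A message between hubs costs $O(k^2)$ messages between peers, and a peer has at most $2k$ seats. ∎

### 2.5 The dictionary

What remains is a standard construction on a fault-free network. By Lemma 6(ii), $H$ has diameter at most $\ell$. From round $t^*$, the hubs flood the smallest name, build a breadth-first tree, and number themselves $0,\dots,n-1$ in preorder.

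Each hub passes its parent a link to the last hub of its subtree, which lets the parents link consecutive numbers. Pointer jumping then links all numbers that differ by a power of two. The first $N=2^{\lfloor\log n\rfloor}$ hubs now contain a hypercube, and each hub $i\ge N$ is linked to hub $i-N$. The root broadcasts a $k$-wise independent hash function $h$ from keys to hypercube positions. All this has polylogarithmic load and ends by a fixed round $t^{**}=b+O(\log n)$.

A peer sends its key and its queries to its anchor as early as it can. The anchor issues an insertion when it receives the key, and the corresponding deletion when it removes the peer. It issues a query of round $r$ in round $r+6$. Operations that fall due before round $t^{**}$ are issued in that round.

The operations issued in one round form a *wave*. An operation on key $z$ enters the hypercube and moves to $h(z)$ by bit fixing, one dimension per round, so a whole wave arrives at once. Queries for the same key are merged when they meet, and answers retrace their routes. On arrival, insertions are applied first, then deletions, then queries.

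**Lemma 10.** *W.h.p., the dictionary has polylogarithmic load and answers all queries correctly with $Q=O(\log n)$.*

*Proof.* By Lemma 9, each hub contributes at most $p=\mathrm{polylog}(n)$ operations to a wave, and these operations do not depend on $h$. After $j$ dimensions, a given hub can hold operations from only $2^{j+1}$ anchors. Each of their at most $2^{j+1}p$ keys reaches it with probability $2^{-j}$.

By Fact A5, w.h.p. at most $4p+k$ of these keys do so. After merging, each accounts for at most three operations. Fact A5 also shows that each hub stores $O(k)$ keys.

Take $Q=t^{**}-b+2\log N+12$, so that every answer returns in time. Consider a query of round $r$. If the key is present throughout $[r,r+Q]$, its insertion falls due by round $r+3$, and no deletion precedes the query. If the key is absent throughout, then either no insertion precedes the query, or its holder left before round $r$. In the latter case, the deletion falls due by round $r+4$, by Lemma 8. Waves arrive in order, so the answer is correct. ∎

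**Proof of the Main Theorem (Theorem 1).** Steps 1–3 take $i_0+\log\ell+3\le b$ rounds. Lemmas 5–10 give correctness, the query time and the bandwidth bounds.

After round $t^{**}+O(\log n)$, all communication is triggered by events. A join causes $k$ admissions, $k$ refills and at most one insertion. A departure causes at most $2k$ removals and one deletion. A query causes one trip through the hypercube and back. Each roster change is announced to polylogarithmically many subscribers, who send nothing in response.

Every event therefore causes $\mathrm{polylog}(n)$ messages and edges, all within $O(\log n)$ rounds. Summing over the events proves dynamic resource competitiveness. ∎

## 3 Optimality and Implications

### 3.1 The lower bound

A present node $v$ is *cut off* if it knows the address of no other present node, and no other present node knows its address.

**Lemma 11.** *If a fixed schedule cuts off a fixed node $v$ by round $b+n$ with probability at least $1/2$, then the protocol does not survive.*

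*Proof.* In the next round, replace a node other than $v$ by a newcomer whose introducer is not $v$. Give the newcomer one of two unused keys $z,z'$. Then stop the churn and let $v$ query $z$. If $v$ was cut off, its view is the same in both cases, while the required answers differ. So in one of the two cases it errs with probability at least $1/4$. ∎

The damage need not be confined to one node. By introducing all later newcomers through $v$, the adversary can grow the isolated part to half of the network.

**Proof of Theorem 2.** Both attacks remove all but one node of a set $S$ with $|S|\le n/2$. The replacements are introduced by fixed initial nodes outside $S$.

*Distance.* After $t\le b$ rounds, a node knows only addresses of nodes within distance $2^t$ in $G$. Indeed, if it learns an address in round $t$, the sender knew both that address and the recipient's after round $t-1$.

If $2^b<\mathrm{rad}(C)$, some ball $S$ of radius $2^b$ has at most $C$ nodes. Removing all of $S$ except its center cuts off the center with certainty.

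*Expansion.* We may assume $\varphi(s)<1/2$. Let $S$ attain $\varphi(s)$. Order $S$ uniformly at random, and let $v$ be its last node. Remove the other nodes in this order, $C$ per round, starting before round $b+1$. At most $b+s/C$ rounds of communication precede the last removal.

Call a present node of $S$ *exposed* if it knows an address outside $S$, or if its address is known outside $S$. Initially, a fraction $\varphi(s)$ of $S$ is exposed. A node $w$ becomes newly exposed in only two ways:

- an exposed node sends $w$ an outside address;
- an exposed node sends the address of $w$ to the outside.

Either way, $w$ is among the at most $B$ addresses that some exposed node sends in that round. So a round multiplies the exposed fraction of the remaining nodes of $S$ by at most $B+1$.

Given the execution so far, each removed batch is a uniformly random subset of the remaining nodes of $S$. Removals therefore preserve the exposed fraction in expectation. It follows that, after the last removal,
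$$\Pr[v\text{ is exposed}]\le\varphi(s)\,(B+1)^{b+s/C}.$$
If $v$ is not exposed at that time, it is cut off. So if the right side is at most $1/2$, some fixed order satisfies the hypothesis of Lemma 11. A surviving protocol must make the right side larger than $1/2$, which gives the bound. ∎

### 3.2 Applications to specific topologies

**Proof of Corollary 3.** Apply Theorem 2 with churn rate $C'$ and the value of $s$ from Theorem 1. In both cases $s/C'=O(1)$, so
$$\log(1/\varphi(s))\le1+\big(b^*(G,C')+O(1)\big)\log(B+1).$$
Both $\log(B+1)$ and $\log\Delta$ are $O(\log\log n)$. ∎

**Proof of Corollary 4.** Write $r=\mathrm{rad}(C)$. A ball of radius $r$ has at most $\Delta^{r+1}$ nodes, so
$$r\ge\log C/\log\Delta-1.\tag{6}$$

(a) Theorem 1 gives the upper bound. By (6), $r=\Omega(\log n)$, so Theorem 2 gives the lower bound.

(b) We use a well-known path-counting argument. Choose a uniformly random shortest path for each ordered pair of nodes. By transitivity, each node lies on at most $n(D+1)$ paths in expectation. If $|S|\le n/2$, at least $|S|n/2$ of the paths meet $\partial S$. Hence $\varphi(n/2)\ge1/(2D+2)$. By (6), $D\ge r=\Omega(\log n/\log\log n)$, so the right side of (1) is $O(\log D)$.

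For the lower bound, take a shortest path of length $D$. The balls of radius $r$ around every $(2r+1)$-th node of the path are disjoint, so $D\le(2r+1)n/C\le r^{O(1)}$. Thus $\log r=\Omega(\log D)$.

(c) Some full subtree has between $C/2$ and $C$ nodes and a single boundary node. So $\varphi(C)\le2/C$, and Theorem 2 with $s=C$ gives the lower bound.

For the upper bound, view the nodes of depth $j$ as the strings in $\{0,1\}^j$, and let $\gamma=\lceil\log\log n\rceil$. In $\gamma$ rounds, each node collects the addresses of its $O(\log n)$ descendants in the next $\gamma$ levels. Suppose the nodes of depth $j$ know their hypercube neighbors, as the root trivially does. They exchange their lists with these neighbors. They then tell their descendants $\gamma$ levels down (or the leaves, if nearer) who their hypercube neighbors are. After $O(\log n/\log\log n)$ rounds, the leaves form a hypercube.

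Let $G'$ be the union of the tree and this hypercube. Let each node spread one unit of flow evenly over the leaves below it, and from there evenly over all leaves by bit fixing. Every edge carries $O(1)$ flow. For $|S|\le n/2$, at least half of the leaves lie on one side of the cut, and the other side has at least $|S|$ nodes. So at least $|S|/2$ units cross the cut. Hence $G'$ has degree $O(\log n)$ and $\varphi(n/2)=\Omega(1/\log n)$. Theorem 1, applied to $G'$, needs $O(\log\log n)$ further quiet rounds.

(d) Since $\varphi(s)\ge1/s$, the right side of (1) is at most $2\log C+O(\log\log n)$. On a path, $\mathrm{rad}(C)=C$, so $b^*\ge\log C$. ∎

The path and the binary tree both have $\varphi(s)=\Theta(1/s)$. At polynomial churn rates, their optimal bootstrap lengths differ by a factor $\Theta(\log\log n)$. So no bound that depends only on the order of magnitude of $\varphi$ can close the $\log\log n$ gap between Theorems 1 and 2.

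## 4 Related Works

The problem statement and the notion of dynamic resource competitiveness are from [1]. That paper, like [2, 3, 4], uses a logarithmic bootstrap phase. Spartan [3] does so even though its nodes start with random contacts. Committees that simulate stable virtual nodes are an established technique [3, 4, 5], and our hubs are a variant of them. Drees, Gmyr and Scheideler [7] introduced $O(\log\log n)$-round sampling by walk doubling. They start from a ready-made overlay and require advance notice of departures. We know of no earlier work that bounds the necessary bootstrap length in terms of the initial graph and the churn rate.

Fast overlay construction without churn goes back to Angluin et al. [8], and the distance argument in Theorem 2 is the usual lower bound in that area. Gilbert et al. [9] allow churn during the construction, provided that the network stays connected and a polylogarithmic quiet period eventually occurs.

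The work closest to our upper bound is that of Götte, Hinnenthal, Scheideler and Werthmann [6]. They build an overlay in $O(\log n)$ churn-free rounds by repeatedly rewiring along short random walks. Their analysis uses small-set conductance and a result of Kwok and Lau [10], and they suggest that the approach could lead to robustness against oblivious churn. Our squaring step is a one-round version of their rewiring. We stop it at the scale set by the churn and complete it under attack. A running time logarithmic in the inverse spectral gap also appears for connectivity in the massively parallel model [11].

Our analysis borrows several spectral ideas. Sparsified squaring is due to Rozenman and Vadhan [12] and to Peng and Spielman [13]. Controlling sampled edges through the triangle inequality for resistances follows Kyng and Sachdeva [14]. The fact that spectral approximation survives squaring appears in [15]. The truncation in Lemma 6 is that of Goel, Montenegro and Tetali [16]. Hashing with combining, as in Section 2.5, is classical [17].

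## 5 Concluding remarks and discussion

A network does not need its overlay before the churn begins. It is enough that every node has random contacts in a population that the adversary cannot remove while the overlay is being built.

Three gaps remain. First, for general graphs we determine the bootstrap length only up to the factors in Corollary 3, and an exact answer needs a finer parameter than expansion. Second, the worst-case length lies between $\log C$ and $2\log C+O(\log\log n)$, and we do not know the leading constant. Third, our upper bound relies on the adversary being oblivious. It would be interesting to know the answer when the adversary sees the overlay with a delay.

## Appendix A: Useful Mathematical Tools

**Fact A1 (Chernoff bound).** Let $X$ be a sum of indicators that are revealed one at a time, and whose conditional probabilities always sum to at most $\mu$. Then $\Pr[X\ge(1+\delta)\mu]\le e^{-\delta^2\mu/3}$ for $0<\delta\le1$.

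**Fact A2 (Matrix Chernoff bound [18]).** Consider independent random positive semidefinite matrices of dimension at most $n$ and norm at most $R$, whose expectations sum to the identity. For $0<\varepsilon<1$, all eigenvalues of their sum lie in $[1-\varepsilon,1+\varepsilon]$, except with probability at most $2n\,e^{-\varepsilon^2/(3R)}$.

**Fact A3 (Cheeger inequality [16, 19]).** Let $A$ be a symmetric stochastic $n\times n$ matrix with $\sum_{x\in S,\,y\notin S}A(x,y)\ge\Phi|S|$ whenever $|S|\le s$. Then $g^T(I-A)g\ge\frac12\Phi^2\|g\|_2^2$ for every $g\ge0$ supported on at most $s$ nodes. If $s=n/2$, the same holds for every $g$ orthogonal to the constants.

**Fact A4 (Effective resistance [20]).** In a connected weighted graph with Laplacian $L$, the quantity $\chi_{xy}^TL^+\chi_{xy}$ is a metric on the nodes. It is at most $1/w$ if $x$ and $y$ are joined by an edge of weight $w$.

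**Fact A5 (Limited independence).** Let $X$ be a sum of $k$-wise independent indicators with mean at most $\mu$. Then $\Pr[X\ge2\mu+k]\le2^{-k}$. This is Markov's inequality applied to $X(X-1)\cdots(X-k+1)$, whose mean is at most $\mu^k$.
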